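# The Optimal Sample Complexity of Strategic Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The strategic VC-dimension (SVC) of linear classifiers in $\mathbb R^d$ is $d+1$, whichever norm measures the cost of manipulation and whatever the data points prefer (Sundaram et al., 2021). In ordinary PAC learning, VC-dimension $d+1$ means that $\Theta(d/\epsilon)$ examples are needed to reach error $\epsilon$. We ask whether SVC determines the sample complexity in the same way, and show that it does not. The classical rate survives when preferences are essentially adversarial, and when the cost is $\ell_1$ or $\ell_\infty$. For $\ell_p$ costs with $1<p<\infty$ and preferences ranging over an interval, however, the sample complexity is $\Theta(d\log(1/\epsilon)/\epsilon)$ once $\epsilon\le 1/\mathrm{polylog}(d)$. The lower bound is unconditional, allows the learner to publish an arbitrary nonlinear classifier, and extends to noisy data. Thus strategic empirical risk minimization is optimal here, logarithm included. In every fixed dimension, we also determine exactly which pairs of a norm and a preference set admit the rate $O(1/\epsilon)$.

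## 1. Introduction

A lender or an admissions office that publishes a decision rule should expect applicants to adapt to it. How far an applicant will go depends on how much the decision matters to her. Sundaram, Vullikanti, Xu and Yao (2021) model this by giving each data point a feature $x$, a label $y$ and a *preference* $r$ from a set $R\subseteq\mathbb R$. The point will pay up to $|r|$ to obtain the label $\mathrm{sgn}(r)$.

For linear classifiers and a cost given by a norm, their analysis treats computation and statistics very differently. Strategic empirical risk minimization (SERM) is tractable for *essentially adversarial* preferences and NP-hard in general. The SVC, on the other hand, is always $d+1$, which suggests that preferences are statistically irrelevant.

Their sample bound is the agnostic bound $O(d/\epsilon^2)$. When some linear classifier is perfect, SERM needs only $O(d\log(1/\epsilon)/\epsilon)$ examples. In ordinary learning this logarithm can always be removed, for every hypothesis class, by a majority vote (Hanneke, 2016). This leads to our question.

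> *Does SVC determine the optimal sample complexity of strategic linear classification, or do the preferences and the norm matter after all?*

It is tempting to apply Hanneke's theorem to the induced functions of $(x,r)$. This does give an accurate *predictor* from $O(d/\epsilon)$ examples. But the predictor reads the true feature and the preference, and neither is available at test time. The learner must publish a rule on *reported* features whose incentives lead the right points to be accepted. We show that finding such a rule can require more data than predicting the labels.

### 1.1 Overview of Our Results

**When the Classical Rate Survives.** We first identify situations in which strategic behavior costs no samples (Theorem 1).

- For essentially adversarial preferences and any norm, $\Theta((d+\log\frac1\delta)/\epsilon)$ examples are necessary and sufficient, and the output can be linear.
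- The same holds for arbitrary preferences under $\ell_1$ and $\ell_\infty$ costs. More generally, a unit ball with $N$ vertices adds at most $O(\log N/\epsilon)$ examples.

**When SERM Is Optimal.** Our main results are lower bounds against all learners, with no restriction on running time or on the form of the classifier.

- **A tight bound (Theorem 2).** Let the cost be $\ell_p$ with $1<p<\infty$, or any other smooth norm whose dual sphere has a point of positive curvature. Let $R$ contain an interval. For $d\ge3$ and $\epsilon\le c/\log^3d$, the sample complexity is
$$\Theta\Big(\frac{d\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\Big).$$
If the best linear classifier has loss at most a small $\lambda$, the sample complexity at constant confidence is $\Theta\big(\frac{d(\lambda+\epsilon)}{\epsilon^2}\log\frac1{\lambda+\epsilon}\big)$. All constants are absolute, and SERM attains both bounds. In the hard distributions, all support points but one have the same preference.
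- **A dichotomy for all norms (Theorem 3).** In fixed dimension, the rate $O(1/\epsilon)$ is achievable if and only if the unit ball is a polytope or $R$ has at most one positive and at most one negative value. In every other case, order $\log(1/\epsilon)/\epsilon$ examples are needed along a sequence $\epsilon\to0$.

### 1.2 Related Work and Comparison

The closest work is Sundaram et al. (2021), whose model we use. It extends strategic classification with a common preference (Hardt et al., 2016; Zhang and Conitzer, 2021) and learning under evasion attacks (Cullina et al., 2018). Later work studies the complexity of the induced class for other hypotheses and costs (Cohen et al., 2024; Trachtenberg and Rosenfeld, 2025; Filmus et al., 2026). The realizable upper bounds of Filmus et al. are for empirical risk minimization and contain the factor $\log(1/\epsilon)$. No argument that uses only the difficulty of predicting labels can show that this factor is necessary. To our knowledge, the best previous lower bound for our problem was the classical $\Omega((d+\log\frac1\delta)/\epsilon)$.

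In ordinary learning, the logarithm is known to be necessary for *proper* learners of certain classes. See Bousquet et al. (2020), who build on Daniely and Shalev-Shwartz (2014), and see Hanneke et al. (2024) for the noisy case. Those bounds restrict the learner's output, and the ones tight in $d$ use specially designed classes. For ordinary halfspaces, Bousquet et al. show that the support vector machine needs no logarithm. Our bounds concern halfspaces and leave the output unrestricted. They also contrast with adversarially robust learning, where improper learners overcome the limitations of proper ones (Montasser et al., 2019; Hanneke and Shaeiri, 2026). Appendix A credits the techniques we borrow.

## 2. Model

**Basic Setup.** A data point is a triple $(x,y,r)\in\mathbb R^d\times\{\pm1\}\times R$, where $R\ne\emptyset$. Reporting $z$ in place of $x$ costs $l(z-x)$ for a known norm $l$. We write $K$ for its unit ball, $l^*$ for the dual norm, $K^*$ for the dual ball, and $W=\{w:l^*(w)=1\}$. Euclidean length is $|\cdot|$.

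**Strategic Responses.** A classifier is a map $h:\mathbb R^d\to\{\pm1\}$. A test point seeks to maximize $r\,\mathbb I(h(z)=1)-l(z-x)$. Its *outcome* $\tilde h(x,r)$ is therefore as follows.

1. If $r>0$, the outcome is $+1$ iff $h(z)=+1$ for some $z$ with $l(z-x)\le r$.
2. If $r=0$, the outcome is $h(x)$.
3. If $r<0$, the outcome is $-1$ iff $h(z)=-1$ for some $z$ with $l(z-x)<|r|$.

This resolves ties toward $+1$. Our lower-bound constructions do not depend on that choice.

A *linear classifier* is either constant or a pair $(w,b)\in W\times\mathbb R$ that accepts $z$ iff $w\cdot z+b\ge0$. For such a pair,
$$\tilde h(x,r)=+1\iff w\cdot x+b+r\ge0.\tag{1}$$

### 2.1 The Sample Complexity

The loss of $h$ is $L(h;\mathcal D)=\Pr_{\mathcal D}[\tilde h(x,r)\ne y]$. Let $\mathrm{opt}(\mathcal D)$ be its infimum over linear classifiers. We call $h$ *$\epsilon$-good* for $\mathcal D$ if $L(h;\mathcal D)\le\mathrm{opt}(\mathcal D)+\epsilon$. A learner receives unmanipulated i.i.d. triples $(x,y,r)$, may use randomness, and outputs a classifier. We make the usual measurability assumptions.

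**Definition 1.** The *sample complexity* $m(\epsilon,\delta;\lambda)$ is the least $n$ for which some learner, given $n$ examples, outputs an $\epsilon$-good classifier with probability at least $1-\delta$, for every $\mathcal D$ on which some linear classifier has loss at most $\lambda$. If the output must be linear, we write $m_{\rm lin}$. We omit $\lambda$ in the *realizable* case $\lambda=0$.

Throughout, $\epsilon\le1/8$. Two classical results frame the problem. For $\delta\le1/100$,
$$m(\epsilon,\delta)=\Omega\big((d+\ln\tfrac1\delta)/\epsilon\big),\tag{2}$$
because fixing one preference turns (1) into ordinary halfspace learning (Ehrenfeucht et al., 1989). In the other direction, for $\lambda+\epsilon\le1/2$, SERM gives
$$m\le m_{\rm lin}=O\Big(\frac{\lambda+\epsilon}{\epsilon^2}\Big(d\ln\frac1{\lambda+\epsilon}+\ln\frac1\delta\Big)\Big).\tag{3}$$
Indeed, the functions (1) are halfspaces in $\mathbb R^{d+1}$. For a class of VC-dimension $O(d)$, Li et al. (2001) show that $O(\alpha^{-2}\nu^{-1}(d\ln\frac1\nu+\ln\frac1\delta))$ examples ensure, with probability $1-\delta$, that all empirical losses satisfy $|\hat L-L|\le\alpha(\nu+\hat L+L)$. Take $\nu=\lambda+\epsilon$ and let $\alpha$ be a small multiple of $\epsilon/\nu$.

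### 2.2 Notable Special Cases

**Essentially adversarial preferences.** Following Sundaram et al., $\mathcal D$ is *essentially adversarial* if, for some $r_0$, positive points have $r\le r_0$ and negative points have $r\ge r_0$ almost surely. This includes a common preference as well as evasion attacks.

**Finely spaced preferences.** If $R$ has two distinct values of the same nonzero sign, its *gap* is
$$\eta(R)=\inf\{1-r'/r:\ r,r'\in R,\ 0<r'/r<1\}.$$
Intervals and the positive integers have gap $0$.

**Polyhedral and curved norms.** The norm $l$ is *polyhedral* if $K$ is a polytope. It is *curved* if $l$ is differentiable away from the origin and $l^*$ is $C^2$ near some nonzero point at which its Hessian has rank $d-1$. Mahalanobis norms are curved. So is $\ell_p$ for $1<p<\infty$, as the point $(1,\dots,1)$ shows.

## 3. When the Classical Rate Survives

The inequality in (1) is linear in $(w,b)$, so the only difference from ordinary halfspace learning is the nonconvex constraint $w\in W$. There are three situations in which this constraint is harmless.

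**Theorem 1.** *In the realizable case:*

1. *For any norm, $O((d+\ln\frac1\delta)/\epsilon)$ examples suffice to learn an $\epsilon$-good linear classifier for every essentially adversarial distribution.*
2. *If $K$ is a polytope with $N$ vertices, then $m_{\rm lin}(\epsilon,\delta)=O((d+\ln N+\ln\frac1\delta)/\epsilon)$ for every $R$.*
3. *If $R$ has at most one positive and at most one negative value, then $m(\epsilon,\delta)=O((d+\ln\frac1\delta)/\epsilon)$ for every norm.*

*Proof Sketch.* Cover $W$ by convex sets and solve a convex program over each. Every solution is determined by $d+2$ examples, which gives a predictor at the optimal rate. We then turn the predictor into a classifier. In case 1 we rescale it. In case 2 the convex sets are the facets of $K^*$, so it is already a linear classifier. In case 3 we flip the decision on finitely many parallel hyperplanes. See Appendix B. ∎

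The $\ell_1$ and $\ell_\infty$ balls have $2d$ and $2^d$ vertices, so for these norms case 2 matches (2).

## 4. When SERM Is Optimal

Both of our lower bounds use a single positive point, placed at the origin with preference $1$. A good classifier must accept some $z\in K$ on its behalf. We arrange for every such $z$ to be within reach of some negative points, and then delete the negative points that a random linear classifier would accept. The labels are trivial to predict. Yet the learner has to discover which negative points are *absent*, and that is a coupon collector's task.

### 4.1 A Tight Bound for Curved Norms

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $d\ge3$, let $l$ be curved, and suppose that $\lambda+\epsilon\le c/(\ln d\cdot\ln\frac1\epsilon)^2$.*

1. *If $\eta(R)=0$, then for $\delta\le1/100$,*
$$m(\epsilon,\delta)=\Theta\Big(\frac{d\ln\frac1\epsilon+\ln\frac1\delta}{\epsilon}\Big),\qquad m\big(\epsilon,\tfrac1{100};\lambda\big)=\Theta\Big(\frac{d(\lambda+\epsilon)}{\epsilon^2}\ln\frac1{\lambda+\epsilon}\Big).$$
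2. *Both formulas hold for $m_{\rm lin}$ whenever $|R|\ge2$.*
3. *If $l$ is Euclidean and $R$ has two distinct values of the same sign, then $m(\epsilon,\frac1{100})=\Omega\big(\frac d\epsilon\ln\min\{\frac1\epsilon,\frac1{\eta(R)}\}\big)$.*

*All hidden constants are absolute.*

For $\lambda=0$, the hypothesis holds whenever $\epsilon\le c'/\ln^3d$ for a suitable absolute constant $c'$.

*Proof Sketch.* Negative points close to the origin, with preference $1$, impose linear constraints on the normal vector of $K$ at the accepted point $z$. We use them to confine this vector to a product of about $d/2$ regular $M$-gons. One further negative point, with a slightly smaller preference, forces the vector to be nearly as long as the vertices of the product. Any classifier must therefore commit to a vertex in almost every polygon. Identifying the right vertices takes $\Omega(d\ln M/\epsilon)$ examples, and $M$ can be a power of $1/\epsilon$.

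In high dimension, the learner might instead sacrifice a few polygons and put the required length into their coordinates. We prevent this with random sparse constraints at all scales. See Appendix D. ∎

### 4.2 A Dichotomy for All Norms

A general norm may have corners and flat faces, and need not have positive curvature anywhere. Nevertheless, cases 2 and 3 of Theorem 1 are the only pairs $(l,R)$ that admit the classical dependence on $\epsilon$.

**Theorem 3.** *Fix $d$, $l$ and $R$, and write $m(\epsilon)=m(\epsilon,\frac1{100})$.*

1. *If $l$ is polyhedral, or $R$ has at most one positive and at most one negative value, then $m(\epsilon)=\Theta(1/\epsilon)$.*
2. *Otherwise,*
$$\lim_{\epsilon\to0}\epsilon\,m(\epsilon)=\infty\qquad\text{and}\qquad\limsup_{\epsilon\to0}\frac{\epsilon\,m(\epsilon)}{\ln(1/\epsilon)}>0.$$
*If in addition $l=\ell_p$ with $1<p<\infty$, then $m(\epsilon)=\Theta(\ln(1/\epsilon)/\epsilon)$.*

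*The same dichotomy holds for $m_{\rm lin}$, with the condition on $R$ replaced by $|R|=1$.*

*Proof Sketch.* Consider the game in which one player picks a point of $K$, the other picks a cap of width $\tau$, and the first wins if the point lies in the cap. When $K$ is not a polytope, the value tends to $0$ with $\tau$, but at most polynomially fast. Hence there are arbitrarily small scales at which widening the caps by a constant factor raises the value by only a constant factor. At such a scale, averages of points drawn from the first player's strategy supply the negative points. The second player's strategy supplies the random target. See Appendix E. ∎

**Remark.** Under Euclidean costs, suppose we add a manipulable feature whose true value is always $0$. Any predictor $\mathrm{sgn}(w\cdot x+b+r)$ with $|w|\le1$ is then realized by the linear classifier with normal $(w,\sqrt{1-|w|^2})$. By Lemma 1 below, $O((d+\ln\frac1\delta)/\epsilon)$ examples now suffice for every $R$. A feature that carries no information can therefore reduce the sample complexity by an unbounded factor.

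## 5. Summary

Strategic linear classification problems with the same SVC can have different sample complexities. Essentially adversarial preferences, which were introduced for computational reasons, also guarantee the optimal statistical rate. With general preferences the rate depends on the shape of the unit ball, and for curved norms no learner improves on SERM.

Three questions remain open. First, when $\eta(R)$ is a positive constant, we do not know the joint dependence of $m$ on $d$ and $\epsilon$. Second, Theorem 2 does not cover constant $\epsilon$ with $d\to\infty$. Third, the published classifier in our model is deterministic, and publishing acceptance probabilities might change the rates.

## Appendix A. Additional Discussion on Related Work

Lemma 1 combines the Helly argument for sampled convex programs (Calafiore and Campi, 2005) with the stable compression argument of Bousquet et al. (2020). The convex relaxation and the rescaling in Theorem 1(1) are due to Sundaram et al. (2021), who used them to solve SERM. Their NP-hardness proof also uses a length constraint to force the normal vector to a vertex of a cube.

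Hiding the target by deleting, or down-weighting, the points on which it errs is the method of the proper-learning lower bounds cited in Section 1.2. What is new here is the geometry that makes this method apply to halfspaces and to every published classifier. Our sparse constraints adapt the multi-scale subsampling of Indyk and Woodruff (2005). Lemma 6 is in the spirit of sensitivity sampling (Langberg and Schulman, 2010).

## Appendix B. Proof of Theorem 1

For a nonempty compact convex set $C\subset\mathbb R^d$ and a sample, consider the program
$$\begin{array}{ll}\text{maximize}&s\\ \text{subject to}&w\cdot x_i+b+r_i\ge0\quad\text{if }y_i=+1,\\ &w\cdot x_i+b+r_i\le-s\quad\text{if }y_i=-1,\\ &w\in C,\quad b\in\mathbb R,\quad s\le1.\end{array}$$
It is feasible, and its optimum is attained. Indeed, if a label is missing then $s=1$ is feasible, and otherwise the superlevel sets of $s$ are compact. By *the solution* we mean the unique optimum that minimizes $|w|^2+b^2$.

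Suppose that $C_1,\dots,C_N$ cover $W$. For a realizable sample, some $C_j$ has a solution with $s>0$. Let $(w,b,s)$ be the first such solution.

**Lemma 1.** *Fix $\upsilon\in[0,1)$. With $n=O((d+\ln N+\ln\frac1\delta)/\epsilon)$ examples, the predictor that answers $+1$ iff $w\cdot x+b+\upsilon s+r\ge0$ has error at most $\epsilon$ with probability at least $1-\delta$.*

*Proof.* Consider the triples in $C_j\times\mathbb R\times(-\infty,1]$ that are strictly preferred to the solution, taking the tie-breaking into account. They form a convex set that misses the intersection of the sample constraints. By Helly's theorem in $\mathbb R^{d+2}$, it already misses the intersection of at most $k=d+2$ of them. Every subsample containing these examples has the same solution.

Take $n$ divisible by $2k$ and split the sample into $2k$ equal blocks. The predictor can then be computed from one of the $N$ sets and some $k$ blocks, and it is correct on the other $k$ blocks. For a fixed set and a fixed choice of blocks, those other blocks are independent of the computed predictor. So the error exceeds $\epsilon$ with probability at most $N\binom{2k}k(1-\epsilon)^{n/2}\le N4^ke^{-\epsilon n/2}$. ∎

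**Case 1.** If the sample has only one label, output that constant. The probability of outputting a constant with loss above $\epsilon$ is at most $2e^{-\epsilon n}$.

Otherwise use Lemma 1 with the single set $K^*$ and $\upsilon=0$. We have $w\ne0$, since $w=0$ would give $b+r_+\ge0>b+r_-$ for a positive and a negative example, whereas $r_+\le r_-$. Put $\alpha=l^*(w)\in(0,1]$, and let $\hat r$ be the largest preference of a positive example. Output the linear classifier $(w/\alpha,\ (b+\hat r)/\alpha-\hat r)$. Its score in (1) is
$$\frac{w\cdot x+b+r}\alpha-\Big(\frac1\alpha-1\Big)(r-\hat r).$$
Negative points have $r\ge\hat r$ almost surely. So the classifier is correct wherever the predictor is, except possibly on positive points with $r>\hat r$. By the usual bound for learning a threshold, these have mass at most $\epsilon$ with probability at least $1-e^{-\epsilon n}$. Rescale $\epsilon$ and $\delta$.

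**Case 2.** The $N$ facets of $K^*$ cover $W$ and are contained in it. By (1), the predictor of Lemma 1 with $\upsilon=0$ is the outcome of a linear classifier.

**Case 3.** Let $R\subseteq\{-a,0,a'\}$ with $a,a'>0$, and let $c_0=\min_{w\in W}\|w\|_\infty>0$. Apply Lemma 1 to the nonempty sets among the $2d$ sets $K^*\cap\{\pm w_j\ge c_0\}$, with $\upsilon$ uniform in $(0,1)$. Put $\alpha=l^*(w)\in(0,1]$ and $u=w/\alpha$. The predictor answers $+1$ iff $u\cdot x\ge T_r$, where $T_r=-(b+\upsilon s+r)/\alpha$. Since $\alpha\le1$,
$$e_+:=T_{a'}+a'\ \le\ T_0\ \le\ T_{-a}-a=:e_-.$$
Let $h$ accept $z$ iff $u\cdot z\ge T_0$, with finitely many exceptional values of $u\cdot z$. It accepts the values $e_++ja'$ below $T_0$ and rejects the values $e_--ja$ above $T_0$, for integers $j\ge0$.

No value below $e_+$ is accepted. Every open interval of length $2a'$ whose right end exceeds $e_+$ contains an accepted value. A ball of radius $a'$ about $x$ projects onto the interval of radius $a'$ about $u\cdot x$. So $\tilde h(x,a')$ agrees with the predictor whenever $u\cdot x\ne T_{a'}$. The case $r=-a$ is symmetric, and for $r=0$ the two agree outside the exceptional values.

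Thus disagreement requires $u\cdot x\in\Gamma-\upsilon s/\alpha$, for a countable set $\Gamma$ that does not depend on $\upsilon$. The law of $u\cdot x$ has countably many atoms, so this event has mass zero for almost every $\upsilon$. ∎

## Appendix C. A Template for the Lower Bounds

Each hard distribution has finite support. It consists of the *anchor* $(0,+1,1)$, with mass at least $1/2$, and negative points with positive preferences. If two negative points coincide, we let the learner tell them apart, which can only help it.

For a negative point $a=(x,-1,r)$, we say that $z\in K$ *lures* $a$ if $l(z-x)<r$. We say that $w\in W$ *catches* $a$ if $w\cdot x+r\ge1$. We use only two facts about outcomes.

- **(F1)** A classifier that is correct on the anchor accepts some $z\in K$, and it errs on every point that $z$ lures.
- **(F2)** For $w\in W$ and small $\zeta>0$, the linear classifier $(w,-1+\zeta)$ is correct on the anchor and on every point that $w$ does not catch.

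Neither fact depends on tie-breaking. Our bounds are therefore preserved when all labels and preferences are negated. They are also preserved when features and preferences are scaled together. So any two distinct preferences of the same sign may be taken to be $1$ and a number in $(0,1)$.

Adding a constant to all preferences and subtracting it from $b$ preserves (1). Hence
$$m_{\rm lin}\text{ is unchanged when }R\text{ is translated}.\tag{4}$$

**Lemma 2.** *Let $\mu$ be a distribution of the above form, and let $\sigma$ be a random index. Obtain $\mathcal D_\sigma$ by multiplying the mass of each negative point $a$ by $1-\gamma_{\sigma,a}\in[0,1]$ and giving the freed mass to the anchor. Suppose that*

- *$\sum_a\mu(a)\gamma_{\sigma,a}^2\le\chi$ for every $\sigma$, and*
- *each fixed classifier is $\epsilon$-good for $\mathcal D_\sigma$ with probability at most $q$ over $\sigma$.*

*Then a learner that succeeds with probability at least $1/2$ on every $\mathcal D_\sigma$ needs $n\ge\frac1{2\chi}\ln\frac1{4q}$ examples.*

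*Proof.* Negative points have total mass at most $1/2$, so Cauchy–Schwarz gives $(\sum_a\mu(a)\gamma_{\sigma,a})^2\le\chi/2$. The anchor thus contributes at most $\chi$ to the chi-squared divergence of $\mathcal D_\sigma$ from $\mu$, and so do the negative points. Hence the likelihood ratio of $n$ examples has second moment at most $(1+2\chi)^n$ under $\mu^n$. Let $E_\sigma$ be the event that the output is $\epsilon$-good for $\mathcal D_\sigma$. By Cauchy–Schwarz again,
$$\tfrac14\le\Pr\nolimits_{\mathcal D_\sigma^n}[E_\sigma]^2\le e^{2\chi n}\Pr\nolimits_{\mu^n}[E_\sigma].$$
Averaging over $\sigma$ gives $1/4\le e^{2\chi n}q$. ∎

## Appendix D. Proof of Theorem 2

The upper bounds are (3). For the lower bounds, set
$$k=\Big\lfloor\frac{d-1}2\Big\rfloor\ge\frac d4,\qquad J=\lceil\log_2(2k)\rceil,\qquad\omega=\lambda+8\epsilon,\qquad\Lambda^2=4\ln\frac1\epsilon.$$
Let $M\ge4096$ be an integer satisfying
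$$80M^3\Lambda^2(J+1)\,\omega\le1,\tag{5}$$
and put $\kappa=\epsilon/(2M^2\omega)$. We choose $M$ at the end.

### D.1 Coordinates

**Lemma 3.** *There are linear coordinates $(t,v)\in\mathbb R\times\mathbb R^{d-1}$ for $w$ such that, whenever $t>0$:*

- *(a) if $|v|^2\le(1-\kappa)kt^2$, then $l^*(w)<t$;*
- *(b) if $|v|^2=kt^2$, then $l^*(w)>t$.*

*Proof.* Let $w_0\in W$ be a point where the Hessian $Q$ of $l^*$ has rank $d-1$, and let $E=\{u:\nabla l^*(w_0)\cdot u=0\}$. Homogeneity gives $w_0\notin E$ and $Qw_0=0$, so $Q$ is positive definite on $E$. Choose a linear bijection $A:\mathbb R^{d-1}\to E$ with $\frac12(Av)^\top Q(Av)=|v|^2/k$. For $s>0$, define coordinates by
$$w=\frac{tw_0+sAv}{1+s^2(1-\kappa/2)}.$$
For $t=1$, uniformly over $|v|^2\le k$,
$$l^*(w)=\frac{1+s^2|v|^2/k+o(s^2)}{1+s^2(1-\kappa/2)}.$$
Both claims follow for small $s$, and they extend to all $t>0$ by homogeneity. ∎

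For the Euclidean norm we use the explicit coordinates $t=\sqrt2w_1$ and $v=\sqrt{k(2-\kappa)}\,(w_2,\dots,w_d)$. Let $\theta$ be the angle between $w$ and $e_1$. For $t>0$ we have $|v|^2/(kt^2)=(1-\kappa/2)\tan^2\theta$, and $|w|-t$ has the sign of $\tan^2\theta-1$. The hypothesis of (a) gives $\tan^2\theta\le1-\kappa/2$, and that of (b) gives $\tan^2\theta>1$. So the lemma holds for these coordinates too.

Split $v$ into *blocks* $v_1,\dots,v_k\in\mathbb R^2$ and, if $d$ is even, a leftover coordinate $v_0$. For odd $d$ put $v_0=0$. Denote the $2k$ block coordinates by $\beta_1,\dots,\beta_{2k}$. For $j\in[M]$, let $u_j$ and $u_j'$ be the planar unit vectors at angles $2\pi j/M$ and $(2j+1)\pi/M$. For $\sigma\in[M]^k$, let $w_\sigma\in W$ be the positive multiple of the vector with $t=1$, $v_0=0$ and $v_i=u_{\sigma_i}$.

### D.2 The Tests

We define weighted *tests*. A vector $w\in W$ *violates* a test if the stated condition holds.

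1. **Cuts.** For $i\in[k]$ and $j\in[M]$: $u_j\cdot v_i>t\cos^2(\pi/M)$. Each has weight $\omega/k$.
2. **Fences.** For $i\in[k]$ and $j\in[M]$: $u_j'\cdot v_i>t(1+\kappa)\cos(\pi/M)$. Each has weight $1/(10Mk)$.
3. **Sparse tests.** Draw uniformly a level $j\in\{0,\dots,J\}$, a set $S\subseteq[2k]$ of size $s_j=\min\{2^j,2k\}$, and signs $\varsigma_c\in\{\pm1\}$. The test is $\sum_{c\in S}\varsigma_c\beta_c>t\Lambda\sqrt{s_j}$. Its weight is its probability divided by $10$.
4. **Side tests**, for even $d$: $v_0>\kappa t$ and $-v_0>\kappa t$. Each has weight $1/20$.
5. **The center test:** $t>0$ and $|v|^2\le(1-\kappa)kt^2$. It has weight $1/10$.

The total weight is at most $M\omega+0.4\le1/2$.

**Lemma 4.** *Every $w\in W$ violates a set of tests that has total weight at least $\omega-\epsilon$ and contains at most one cut from each block.*

*Proof.* Let $V_f$ and $V_s$ be the weights of the violated fences and sparse tests. By (5), $\omega\le1/(80(J+1))$. So we may assume that the violated tests other than cuts have total weight below $1/(80(J+1))$. In particular, the center and side tests are not violated.

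If $S$ contains a coordinate with $|\beta_c|>t\Lambda\sqrt{s_j}$, the sparse test is violated with probability at least $1/4$ over the signs. Indeed, that coordinate has the favorable sign with probability at least $1/2$, and independently the remaining sum is nonnegative with probability at least $1/2$.

Suppose that $t\le0$. Since $w\ne0$ and no side test is violated, either $t<0$ or some $\beta_c\ne0$. Level $J$ alone then gives $V_s\ge1/(40(J+1))$, a contradiction. So $t>0$. All tests are homogeneous, and we rescale to $t=1$.

Let $f_j$ be the fraction of coordinates with $\beta_c^2>\Lambda^2s_j$. At level $j$, the set $S$ contains such a coordinate with probability at least $1-(1-f_j)^{s_j}\ge\frac12\min\{1,s_jf_j\}$. Hence
$$\sum_j\min\{1,s_jf_j\}\le80(J+1)V_s<1.$$
Thus $s_jf_j<1$ for all $j$, and in particular $f_J=0$. Each coordinate with $\beta_c^2>\Lambda^2$ therefore satisfies $\Lambda^2s_j<\beta_c^2\le2\Lambda^2s_j$ for some $j<J$. It follows that
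$$\sum_{c:\,\beta_c^2>\Lambda^2}\beta_c^2\le4k\Lambda^2\sum_js_jf_j\le320k\Lambda^2(J+1)V_s.\tag{6}$$

Call block $i$ *short* if $|v_i|\le\cos(\pi/M)$, and *long* if $|v_i|>1+\kappa$. Let $\phi$ be the fraction of short blocks. Every direction in the plane is within angle $\pi/M$ of some $u_j$ and of some $u_j'$. So each block that is not short violates a cut, and each long block violates a fence. In particular, the fraction of long blocks is at most $10MV_f$.

A long block contributes at most $2\Lambda^2$ to $|v|^2$ beyond the terms in (6). Any other block contributes at most $(1+\kappa)^2\le1+3\kappa$, and a short block at most $1-\sin^2(\pi/M)$. Also $v_0^2\le\kappa k$. Since the center test is not violated,
$$1-\kappa<\frac{|v|^2}k\le1+4\kappa-\phi\sin^2\frac\pi M+20M\Lambda^2V_f+320\Lambda^2(J+1)V_s.$$
Using $\sin^2(\pi/M)\ge4/M^2$, we get
$$\phi\le2\kappa M^2+80M^3\Lambda^2(J+1)(V_f+V_s).$$
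By (5) and the choice of $\kappa$, this gives $\omega\phi\le\epsilon+V_f+V_s$. Now take the violated fences and sparse tests, together with one violated cut from each block that is not short. Their weight is $V_f+V_s+\omega(1-\phi)\ge\omega-\epsilon$. ∎

### D.3 From Tests to Data Points

Assume that $\{1-\eta,1\}\subseteq R$ with $0<\eta<1$, and let $\xi>0$. Each test of types 1–4 can be written as $g\cdot w>0$. We represent it by the negative point $(\xi g,-1,1)$, which $w$ catches iff $g\cdot w\ge0$.

Write the coordinate $t$ as $g_0\cdot w$. We represent the center test by the point $(\eta g_0,-1,1-\eta)$, which $w\in W$ catches iff $t\ge1$. Let $\mu$ give each point the weight of its test, and give the remaining mass to the anchor.

The next lemma shows that nonlinear classifiers cannot avoid the tests.

**Lemma 5.** *There is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0]$, some $\xi>0$ has the following property. For every $z\in K$ there is $w\in W$ such that $z$ lures the points of all tests that $w$ violates. For the Euclidean norm, we may take $\eta_0=\kappa/8$.*

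*Proof.* For a vector $g$ and $\iota\in\{0,1\}$, let $\psi(z,s)=l(z-sg)-1+s\iota$. Then $z$ lures $(sg,-1,1-s\iota)$ iff $\psi(z,s)<0$. The function $\psi$ is continuous, convex in $s$, and nonpositive at $s=0$ for $z\in K$. This gives two observations.

- (i) If $\psi(z_0,s_0)<0$ with $s_0>0$, then $\psi(z,s)<0$ for all $z\in K$ near $z_0$ and all $s\in(0,s_0]$.
- (ii) Such an $s_0$ exists if $l(z_0)<1$. It also exists if $l(z_0)=1$ and $g\cdot\nabla l(z_0)>\iota$, because then $\partial_s\psi(z_0,0)<0$.

The gradient $\nabla l$ is continuous away from $0$ and takes values in $W$. So the set $Z$ of points $z$ with $l(z)=1$ for which $\nabla l(z)$ violates the center test is compact. On $Z$ we have $g_0\cdot\nabla l(z)>1$ by Lemma 3(a). By (i), (ii) and compactness, there is $\eta_0\in(0,1)$ such that every $z\in Z$ lures the center point whenever $\eta\le\eta_0$.

In the Euclidean case, a unit vector at angle $\theta$ from $e_1$ lures $(\sqrt2\eta e_1,-1,1-\eta)$ iff $\sqrt2\cos\theta>1+\eta/2$. On $Z$ we have $\cos\theta>0$ and $\tan^2\theta\le1-\kappa/2$, so $2\cos^2\theta>1+\kappa/4$. Since $(1+\eta/2)^2\le1+2\eta$, the value $\eta_0=\kappa/8$ works.

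Now fix $\eta\le\eta_0$ and $z_0\in K$. If $l(z_0)=1$, put $w=\nabla l(z_0)$. Otherwise let $w\in W$ be any vector that does not violate the center test. For all small $\xi$, every point in some fixed neighborhood of $z_0$ in $K$ lures the points of all tests that $w$ violates. For types 1–4 this follows from (i) and (ii). For the center test it holds because then $z_0\in Z$ and luring is an open condition. A finite subcover of $K$ gives a single $\xi$. ∎

### D.4 Completing the Proof

Fix $\eta\le\eta_0$ and $\xi$ as in Lemma 5. We first determine which points $w_\sigma$ catches.

- It catches the cut $(i,j)$ iff $j=\sigma_i$, because $\cos(2\pi/M)<\cos^2(\pi/M)$.
- It catches no fence and no side test. By Lemma 3(b), it does not catch the center point.
- When $t=1$, its block coordinates lie in $[-1,1]$. By Hoeffding's inequality, the sparse tests that it catches have weight at most $e^{-\Lambda^2/2}=\epsilon^2$.

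Define $\mathcal D_\sigma$ by deleting the caught sparse tests and multiplying the weight of each cut $(i,\sigma_i)$ by $1-8\epsilon/\omega$. By (F2), some linear classifier has loss at most $\omega-8\epsilon=\lambda$ on $\mathcal D_\sigma$. In Lemma 2 we may take $\chi=65\epsilon^2/\omega$.

Fix any classifier $h$. If it errs on the anchor, its loss is at least $1/2$, so it is never $\epsilon$-good. Otherwise (F1) and Lemmas 5 and 4 give a set of points on which $h$ errs. This set does not depend on $\sigma$, has $\mu$-mass at least $\omega-\epsilon$, and contains at most one cut from each block. Let $a$ be the fraction of blocks $i$ for which it contains the cut $(i,\sigma_i)$. Then
$$L(h;\mathcal D_\sigma)\ge\omega-\epsilon-\epsilon^2-8\epsilon a\ge\lambda+6\epsilon-8\epsilon a.$$
So $h$ is $\epsilon$-good only if $a\ge1/2$. For uniform $\sigma$, this has probability at most $q=2^kM^{-k/2}$. Since $M\ge2^{12}$, Lemma 2 gives
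$$m(\epsilon,\tfrac12;\lambda)\ \ge\ \frac\omega{130\epsilon^2}\Big(\frac k2\ln M-k\ln2-\ln4\Big)\ \ge\ \frac{\omega k\ln M}{520\epsilon^2}.\tag{7}$$

**Part 1.** Take $M=\lfloor\omega^{-1/6}\rfloor$. Since $J+1\le4\ln d$, the hypothesis of the theorem gives (5) and $M\ge4096$ when $c$ is small. As $\eta(R)=0$, the set $R$ contains a pair of values with gap at most $\eta_0$. So (7) applies, and it proves the second formula. Combining (7) for $\lambda=0$ with (2) proves the first.

**Part 2.** A large translation makes any two distinct preferences positive, with gap at most $\eta_0$. Now apply (7), (2), the inequality $m_{\rm lin}\ge m$, and (4).

**Part 3.** By part 1 we may assume that $\eta(R)>0$. Here $\lambda=0$, so $\eta_0=1/(128M^2)$. Choose a pair of preferences with gap at most $2\eta(R)$, and put
$$M=\big\lfloor\min\{\omega^{-1/6},\,(256\,\eta(R))^{-1/2}\}\big\rfloor.$$
If $M\ge4096$, apply (7). Otherwise $\eta(R)$ is at least an absolute constant, and (2) suffices. ∎

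## Appendix E. Proof of Theorem 3

Part 1 follows from Theorem 1 and (2). So does its analogue for $m_{\rm lin}$, because a common preference is essentially adversarial. By (4), part 2 for $m_{\rm lin}$ follows from part 2 for $m$. It remains to treat a non-polyhedral $l$ with $\{\rho,1\}\subseteq R$, where $0<\rho<1$.

### E.1 A Sampling Lemma

Let $T=\lceil144(d+1)^4/\rho^4\rceil$ and $c_1=2^{-T-1}$.

**Lemma 6.** *Let $\nu$ be a finitely supported distribution on $\mathbb R^d$, and let $\bar z$ be the average of $T$ independent draws from it. With probability at least $c_1$, we have $f(\bar z)\le(1+\rho)\mathbb E_\nu f$ simultaneously for all affine $f$ that are nonnegative on the support of $\nu$.*

*Proof.* The affine functions on the support form a space of dimension $D\le d+1$, normed by $\mathbb E|f|$. By Auerbach's lemma, it has a basis $f_1,\dots,f_D$ with $\mathbb E|f_i|=1$ in which the coefficients of any $f$ have absolute value at most $\mathbb E|f|$.

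Let $F=\{z:\sum_i|f_i(z)|\le3D/\rho\}$. By Markov's inequality, $\nu(F)\ge1-\rho/3$. Hence $\mathbb E[f\mid F]\le(1+\rho/2)\mathbb Ef$ for $f\ge0$, and all $T$ draws fall in $F$ with probability at least $2^{-T}$.

Condition on that event. The sum $\sum_i|f_i(\bar z)-\mathbb E[f_i\mid F]|$ then has mean at most $3D^2/(\rho\sqrt T)\le\rho/4$. So it is at most $\rho/2$ with probability at least $1/2$. In that case $f(\bar z)\le\mathbb E[f\mid F]+\frac\rho2\mathbb Ef\le(1+\rho)\mathbb Ef$ for every $f\ge0$. ∎

### E.2 Choosing a Scale

For $w\in W$, let $f_w(z)=1-w\cdot z$, which is nonnegative on $K$. For $\tau>0$ define
$$G(\tau)=\sup_\nu\min_{w\in W}\ \mathbb E_{z\sim\nu}\Big(1-\frac{f_w(z)}\tau\Big)_+=\inf_\pi\max_{z\in K}\ \mathbb E_{w\sim\pi}\Big(1-\frac{f_w(z)}\tau\Big)_+.$$
Here $\nu$ and $\pi$ range over finitely supported distributions on $K$ and $W$. The equality is the minimax theorem for a continuous payoff on compact sets.

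The uniform distribution on a $\tau/2$-net of $K$ shows that
$$G(\tau)\ge\tfrac12(\tau/5)^d\qquad\text{for }\tau\le1.\tag{8}$$
Moreover, $G(\tau)\to0$ as $\tau\to0$. To see this, recall that the exposed points of $K$ are dense among its extreme points (Straszewicz's theorem), so there are infinitely many of them. Choose $w_1,\dots,w_N\in W$ exposing distinct points. For small $\tau$, the caps $\{z\in K:f_{w_i}(z)\le\tau\}$ are disjoint, and hence $G(\tau)\le1/N$.

Put $A=4T$ and $B=2A^d$. Call $\tau$ *regular* if $G(A\tau)\le BG(\tau)$. If none of $\tau_0/A,\dots,\tau_0/A^j$ is regular, then $G(\tau_0/A^j)\le B^{-j}$, and (8) forces $2^j\le2(5/\tau_0)^d$. So there is $C=C(d,\rho)$ such that, for every small $\tau_0$,
$$\text{the interval }[\tau_0^C,\tau_0]\text{ contains a regular scale}.\tag{9}$$

Fix a regular $\tau\le\rho^2/2$, and put $P=G(\tau)/2$. Near-optimal strategies at the scales $\tau$ and $A\tau$ give $\nu$ and $\pi_0$ such that
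$$\nu\{z:f_w(z)\le\tau\}\ge P\quad\text{for all }w\in W,\qquad\pi_0\{w:f_w(z)\le2T\tau\}\le8BP\quad\text{for all }z\in K.$$
Write $C_w=\{z\in K:f_w(z)\le2T\tau\}$. Then $\mathbb E_{w\sim\pi_0}\nu(C_w)\le8BP$. Let $\pi$ be $\pi_0$ conditioned on the event $\nu(C_w)\le16BP$, which has probability at least $1/2$. We obtain
$$\nu(C_w)\le16BP\quad\text{for }w\in\mathrm{supp}\,\pi,\qquad\pi\{w:z\in C_w\}\le16BP\quad\text{for }z\in K.\tag{10}$$

### E.3 The Hard Distributions

Draw $z_1,\dots,z_T$ independently from $\nu$, let $\bar z$ be their average, and form the negative point
$$a=\Big(\frac{1-\rho}{1-2\tau}\,\bar z,\ -1,\ \rho\Big).$$
For $s\in(0,1]$, let $\mu$ produce such a point with probability $s/2$, and the anchor otherwise. For $w\sim\pi$, obtain $\mathcal D_w$ by deleting the points that $w$ catches. This distribution is realizable by (F2).

**Few points are caught.** A vector $w$ catches $a$ iff $f_w(\bar z)\le2\tau$. Since $f_w\ge0$ on $K$, this forces $z_i\in C_w$ for every $i$. By (10), each $w$ in the support of $\pi$ catches mass at most $\chi=\frac s2(16BP)^T$. Also by (10), each fixed point is caught with probability at most $16BP$ over $w$.

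**Every $z\in K$ lures many points.** We have $l(\cdot)=\max_{w\in W}w\cdot(\cdot)$. Rearranging, $z$ lures $a$ iff
$$f_w(\bar z)<2\tau+\frac{1-2\tau}{1-\rho}f_w(z)\qquad\text{for all }w\in W.\tag{11}$$
The coefficient of $f_w(z)$ is at least $1+\rho$, because $2\tau\le\rho^2$.

Consider the probability distributions that are pointwise at most $\nu/P$. Their means form a compact convex set. Its support function is at least $1-\tau$ at every $w\in W$, as we see by conditioning $\nu$ on $\{f_w\le\tau\}$. So this set contains $(1-\tau)K$, and there is a distribution $\nu_z\le\nu/P$ with mean $(1-\tau)z$. It satisfies $\mathbb E_{\nu_z}f_w\le\tau+f_w(z)$ for all $w$.

By Lemma 6, (11) holds with probability at least $c_1$ when the $z_i$ are drawn from $\nu_z$. Since $\nu^{\otimes T}\ge P^T\nu_z^{\otimes T}$, the points lured by $z$ have $\mu$-mass at least $sc_1P^T/2$.

**Conclusion.** Put $\epsilon=sc_1P^T/4$. A classifier that errs on the anchor is never $\epsilon$-good. By (F1), any other classifier errs on a fixed set of negative points with $\mu$-mass at least $2\epsilon$. It is $\epsilon$-good for $\mathcal D_w$ only if $w$ catches at least half of that mass. By Markov's inequality, this has probability at most $q=32BP$.

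Since $s\in(0,1]$ was arbitrary, Lemma 2 gives
$$\epsilon\,m(\epsilon,\tfrac12)\ \ge\ \frac{c_1}{4(16B)^T}\,\ln\frac1{128BP}\qquad\text{for all }0<\epsilon\le\frac{c_1P^T}4.\tag{12}$$
The numbers $c_1$, $B$ and $T$ depend only on $d$ and $\rho$, and $P\to0$ as $\tau\to0$ along regular scales. Hence $\epsilon\,m(\epsilon)\to\infty$. Taking $\epsilon=c_1P^T/4$ in (12) shows that the limit superior is positive.

Finally, let $l=\ell_p$ with $1<p<\infty$ and $d\ge2$. The midpoint of two points in a cap $\{f_w\le\tau\}$ has norm at least $1-\tau$. By uniform convexity (Hanner, 1956), the cap therefore has diameter $O(\tau^{1/\max\{p,2\}})$. So there are $\tau^{-\Omega(1)}$ disjoint caps, and $G(\tau)\le\tau^{\Omega(1)}$ for small $\tau$.

Given a small $\epsilon$, apply (9) with $\tau_0=\epsilon^{c_2}$. If $c_2>0$ is a small enough constant, then (8) gives $\epsilon\le c_1P^T/4$, while $P\le\epsilon^{\Omega(1)}$. Now (12) yields $m(\epsilon)=\Omega(\ln(1/\epsilon)/\epsilon)$, which matches (3). ∎
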